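# Centralized Receding Horizon Consensus of Input-Constrained Linear Multi-agent Systems: A Short Proof via Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan, Shi and Liu proposed a receding horizon control (RHC) strategy for the consensus of identical linear agents with bounded inputs. This paper gives a short proof of their consensus theorem, in which one argument serves both semi-stable and unstable agents. The setting is theirs: controllable agents with an input matrix of full column rank, a graph with a spanning tree and a symmetrizable Laplacian, and weights that obey their design equation and coupling bounds. If the centralized problem is feasible initially, then 1) it remains feasible and the input constraints hold; 2) the disagreement and the inputs decay geometrically; 3) semi-stable agents converge to a common point. The key step shows that controllability alone lets the cost detect every disagreement, so the original semi-observability and rank conditions can be dropped. The proof applies to the input weight as originally stated, for which the claimed inverse optimality can fail, and to a corrected weight for which it holds.

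**Index Terms.** Consensus, receding horizon control, input constraints, controllability, semi-stability.

## I. INTRODUCTION

Agents that must agree on a state usually have limited actuators. Receding horizon control (RHC) is a natural tool for such a multi-agent system (MAS), because the limits enter the optimization directly. The analysis has two difficulties. The cost is only semidefinite, so a small cost need not mean a small disagreement. Moreover, agreement does not by itself prevent the common state from drifting.

Li, Yan, Shi and Liu [1] designed an RHC strategy for general linear agents. Their main result [1, Theorems 5 and 7] states that it respects the constraints and reaches consensus, and that the consensus is convergent for semi-stable agents. Their proof first establishes inverse optimality of a linear protocol, using a network Riccati equation, a set-stability theorem, and a null-space computation with a group inverse. Dynamic programming then identifies the RHC law with that protocol near consensus. Convergence is obtained from a Jordan decomposition of the Laplacian and a spectral consensus criterion.

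Three strands of earlier work are relevant.

*1) Linear consensus protocols.* Neutrally stable agents are synchronized in [2], and under input saturation in [3]. Inverse optimal protocols in continuous time are constructed in [4].

*2) RHC-based consensus.* Integrator agents are treated in [5]. Later schemes for general linear agents update assumed terminal states by a consensus rule [6], penalize the deviation from a given protocol [7], or optimize a common equilibrium [8]. These are different controllers, and we know of no alternative proof for the controller of [1].

*3) Stability of RHC.* Our shifted input sequence, and the passage from quadratic bounds to geometric decay, are classical [9], [10]. Semidefinite costs are usually handled by assuming a finite-window observability inequality [9] or a detectability inequality [11], [12]. Here such an inequality has to be proved. We also borrow the rotation of the stage cost from economic RHC [13], [14]. The principle that controllability excludes undamped motion is familiar from damping control [15], and related arguments underlie [2], [3].

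This paper contributes the following, under Assumptions 1–3 below.

- We show that the disagreement is bounded by the state costs and inputs of the next $n$ steps, where $n$ is the dimension of one agent. The proof pairs a trajectory of zero cost with a trajectory steered to the origin. It replaces the null-space computation of [1] and needs fewer hypotheses.
- For the centralized strategy with a feasible initial state, this bound gives geometric decay of the inputs. Convergence then follows agent by agent. The argument uses no inverse optimality, set-stability theorem, identification of the RHC law, or modal analysis of the closed loop.
- We correct the input weight in the optimality statements of [1], and prove the consensus theorem for both the original and the corrected weight.

Section II collects two elementary facts, and Section III states the problem. Section IV contains the proof. Section V matches our hypotheses with those of [1], Section VI gives examples, and Section VII concludes.

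*Notation:* $P>0$ ($P\ge0$) means that $P$ is symmetric and positive definite (semidefinite), and $\|x\|_P^2=x^{\rm T}Px$. The Kronecker product is $\otimes$, the null space is $\operatorname{Ker}$, and $\operatorname{col}$ stacks vectors. A sequence *decays geometrically* if its norm is at most $Cr^k$ for some $C>0$ and $r\in(0,1)$. All references to [1] concern its arXiv text.

## II. GRAPH THEORY AND PRELIMINARY RESULTS

### A. Graph Laplacians

Let $\mathcal G$ be a directed graph on $M\ge2$ nodes with edge weights $a_{ij}\ge0$. Its Laplacian is given by $(\mathcal Lz)_i=\sum_j a_{ij}(z_i-z_j)$. If $\mathcal G$ has a directed spanning tree, then $\operatorname{Ker}\mathcal L$ consists of the constant vectors [16].

Suppose that $W>0$ and that $W\mathcal L$ is symmetric. Then $\tilde{\mathcal L}=W^{1/2}\mathcal LW^{-1/2}$ is symmetric. The eigenvalues of $\mathcal L$ are therefore real, and they are nonnegative by Gershgorin's theorem. Every real polynomial $f$ that is nonnegative at these eigenvalues satisfies

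$$Wf(\mathcal L)=W^{1/2}f(\tilde{\mathcal L})W^{1/2}\ge0. \tag{1}$$

### B. Comparison of Quadratic Forms

**Lemma 1.** *Let $p$ and $q$ be positive semidefinite quadratic forms on a finite-dimensional space. If $p$ vanishes wherever $q$ does, then $p\le\gamma q$ for some $\gamma>1$.*

*Proof.* Both forms descend to the quotient by the null space of $q$, on which $q$ is positive definite. ∎

## III. PROBLEM FORMULATION

Each agent $i=1,\dots,M$ obeys

$$x^i_{k+1}=Ax^i_k+Bu^i_k,\qquad x_k^i\in\mathbb R^n,\quad u^i_k\in\mathcal U_i\subset\mathbb R^m,$$

where $\mathcal U_i$ is a compact neighborhood of the origin. Put $X_k=\operatorname{col}(x^1_k,\dots,x^M_k)$, $U_k=\operatorname{col}(u^1_k,\dots,u^M_k)$, $\mathbf A=I_M\otimes A$ and $\mathbf B=I_M\otimes B$. Then

$$X_{k+1}=\mathbf AX_k+\mathbf BU_k, \tag{2}$$

and the constraint reads $U_k\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_M$. The consensus subspace is $\mathcal C=\{X:x^1=\dots=x^M\}$.

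**Definition 1.** A trajectory reaches *consensus* if $x_k^i-x_k^j\to0$ for all $i,j$. It reaches *convergent consensus* if all the $x_k^i$ tend to the same point of $\mathbb R^n$. The matrix $A$ is *semi-stable* if $A^k$ converges as $k\to\infty$.

**Assumption 1.** The matrix $B$ has full column rank, and $(A,B)$ is controllable.

**Assumption 2.** There is a directed spanning tree in $\mathcal G$, and $W>0$ is a matrix for which $W\mathcal L$ is symmetric.

For a matrix $S_2>0$, write

$$G=B^{\rm T}S_2B>0,\qquad F=G^{-1}B^{\rm T}S_2A,\qquad H=F^{\rm T}GF.$$

**Assumption 3.** The parameters $\alpha>0$, $c>0$, $\delta$, $S_2>0$ and $Q_2$ satisfy

$$S_2-A^{\rm T}S_2A=Q_2-\frac{\delta}{1+\alpha}H, \tag{3}$$

and $\delta\le c\lambda\le1$ for every nonzero eigenvalue $\lambda$ of $\mathcal L$. In addition, either (a) $\delta=0$ and $Q_2\ge0$, or (b) $\delta>0$ and $Q_2>0$.

Case (a) contains the semi-stable design of [1], and case (b) is its unstable design. Fix $\rho\in[1,1+\alpha]$ and define

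$$
\begin{aligned}
S&=W\mathcal L\otimes S_2, &\qquad Q&=W\mathcal L\otimes Q_2+\frac{W\mathcal L(c\mathcal L-\delta I)}{1+\alpha}\otimes H,\\
K&=-\frac{c\mathcal L}{1+\alpha}\otimes F, &\qquad R&=\frac{W(\rho I-c\mathcal L)}{c}\otimes G .
\end{aligned}
$$

The stage cost is $\ell(X,U)=\|X\|_Q^2+\|U\|_R^2$. For $\rho=1$ these are exactly the weights and the gain of [1]. The value $\rho=1+\alpha$ gives the corrected input weight.

## IV. CONSTRAINED CONSENSUS FOR SEMI-STABLE AND UNSTABLE SUBSYSTEMS

Assumptions 1–3 hold throughout this section.

### A. Properties of the Cost

Set $E=\frac{1+\alpha}{c}W\otimes G>0$ and $\tau=\frac{\rho}{1+\alpha}\in(0,1]$. Since $\mathcal L^{\rm T}W=W\mathcal L$, we have $K^{\rm T}EK=\frac{c}{1+\alpha}W\mathcal L^2\otimes H$. Multiplying out the Kronecker products, with (3) for the first identity, gives

$$Q+\mathbf A^{\rm T}S\mathbf A-S=K^{\rm T}EK,\qquad \mathbf B^{\rm T}S\mathbf A=-EK,\qquad R+\mathbf B^{\rm T}S\mathbf B=\tau E. \tag{4}$$

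Consequently,

$$
\begin{aligned}
d(X,U)&:=\ell(X,U)+\|\mathbf AX+\mathbf BU\|_S^2-\|X\|_S^2\\
&\phantom{:}=\|KX\|_E^2-2U^{\rm T}EKX+\tau\|U\|_E^2 .
\end{aligned}\tag{5}
$$

In particular,

$$d(X,KX)=(\tau-1)\|KX\|_E^2\le0. \tag{6}$$

**Lemma 2.** *The matrices $S$, $Q$ and $R$ are positive semidefinite, and $R>0$ if $\rho>1$. Moreover, $\operatorname{Ker}S=\mathcal C\subseteq\operatorname{Ker}K$ and $\operatorname{Ker}Q\subseteq\operatorname{Ker}K$.*

*Proof.* Apply (1) to the polynomials $t$, $t(ct-\delta)$ and $1-ct$. This shows that $S$ and both summands of $Q$ are positive semidefinite, and that $R\ge\frac{\rho-1}{c}W\otimes G$. As $W$ and $S_2$ are invertible, $\operatorname{Ker}S=\operatorname{Ker}(\mathcal L\otimes I_n)=\mathcal C$, and $K$ vanishes there.

If $QX=0$, then both summands of $Q$ annihilate $X$. In case (a) the second summand is $K^{\rm T}EK$. In case (b) the first summand has null space $\mathcal C$. Either way, $KX=0$. ∎

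The next lemma is the key step.

**Lemma 3.** *There is $\gamma>1$ such that every trajectory of (2), constrained or not, satisfies*

$$\|X_k\|_S^2\le\gamma\sum_{j=k}^{k+n-1}\big(\|X_j\|_Q^2+\|U_j\|^2\big),\qquad k\ge0. \tag{7}$$

*Proof.* We may take $k=0$. Both sides are positive semidefinite quadratic forms in $(X_0,U_0,\dots,U_{n-1})$. By Lemma 1, it suffices to show that $\|X_0\|_S=0$ when the sum vanishes.

In that case, for $0\le j<n$, we have $X_{j+1}=\mathbf AX_j$ and $QX_j=0$. Hence $KX_j=0$ by Lemma 2, and (4) gives

$$\mathbf A^{\rm T}SX_{j+1}=SX_j,\qquad \mathbf B^{\rm T}SX_{j+1}=0 .$$

By controllability, every agent can be steered to the origin in $n$ steps. So there is an unconstrained trajectory $Y_{j+1}=\mathbf AY_j+\mathbf Bv_j$ with $Y_0=X_0$ and $Y_n=0$. Its pairing with $X_j$ is constant:

$$Y_{j+1}^{\rm T}SX_{j+1}=Y_j^{\rm T}\mathbf A^{\rm T}SX_{j+1}+v_j^{\rm T}\mathbf B^{\rm T}SX_{j+1}=Y_j^{\rm T}SX_j .$$

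Therefore $\|X_0\|_S^2=Y_0^{\rm T}SX_0=Y_n^{\rm T}SX_n=0$. ∎

### B. Optimal Consensus Protocol

The following corrected form of [1, Theorems 3 and 6] is a by-product. It is not used in the proof of the main theorem.

**Theorem 1.** *Under Assumptions 1–3 and without input constraints, the protocol $U_k=KX_k$ reaches consensus. For $\rho=1+\alpha$ it is the unique minimizer of $\sum_{k\ge0}\ell(X_k,U_k)$, and the minimum is $\|X_0\|_S^2$.*

*Proof.* Since $K$ does not depend on $\rho$, take $\rho=1+\alpha$. Then $\tau=1$, and summing (5) gives

$$\sum_{k<T}\ell(X_k,U_k)+\|X_T\|_S^2=\|X_0\|_S^2+\sum_{k<T}\|U_k-KX_k\|_E^2 .$$

The protocol thus has finite cost. Because $R>0$, (7) gives $\|X_T\|_S\to0$ along every trajectory of finite cost, and this is consensus. Letting $T\to\infty$ proves the remaining claims. ∎

### C. RHC-based Consensus Strategy

*1) Terminal constraint:* Let $\mathcal O=\{X:\|X\|_S\le\beta\}$, where $\beta>0$ is any number with $K\mathcal O\subseteq\mathcal U$. Such numbers exist, because $\|KX\|$ is at most a constant times $\|X\|_S$ by Lemmas 1 and 2. By (5), (6) and $\ell\ge0$, the input $KX$ does not increase $\|X\|_S$. Hence

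$$X\in\mathcal O\quad\Longrightarrow\quad KX\in\mathcal U\ \text{ and }\ (\mathbf A+\mathbf BK)X\in\mathcal O. \tag{8}$$

*2) Optimization problem:* Fix a horizon $N\ge1$.

**Problem 1.** Given $X_{k|k}=X_k$, minimize

$$J=\sum_{l=0}^{N-1}\ell(X_{k+l|k},U_{k+l|k})+\|X_{k+N|k}\|_S^2$$

over the predicted trajectories of (2) with $U_{k+l|k}\in\mathcal U$ for $0\le l<N$ and $X_{k+N|k}\in\mathcal O$.

The feasible input sequences form a compact set, so a minimizer exists whenever the problem is feasible. The RHC strategy applies the first input $U_k=U^*_{k|k}$ of any minimizer.

### D. Feasibility Analysis and Consensus Properties

**Theorem 2.** *Let Assumptions 1–3 hold, let $\rho\in[1,1+\alpha]$, and let Problem 1 be feasible at $k=0$. Then the RHC strategy has the following properties.*

1. *Problem 1 is feasible and $U_k\in\mathcal U$ for all $k\ge0$.*
2. *The inputs $U_k$ and all differences $x_k^i-x_k^j$ decay geometrically. In particular, consensus is reached.*
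3. *If $A$ is semi-stable, convergent consensus is reached.*

*Proof of Part 1.* Take the minimizer at time $k$, and let $Z\in\mathcal O$ be its terminal state. Delete its first input and append $KZ$. By (8), this *shifted sequence* is feasible at time $k+1$. The claim follows by induction.

*Proof of Part 2.* The weight $R$ may be singular, so we first pass to an equivalent cost that penalizes every input. By (5) and Young's inequality,

$$d(X,U)\ge\frac\tau2\|U\|_E^2-\frac2\tau\|KX\|_E^2 .$$

By Lemmas 1 and 2, there is $\varepsilon>0$ with $\frac{2\varepsilon}{\tau}\|KX\|_E^2\le\frac12\|X\|_Q^2$ for all $X$. Hence, for some $\eta\in(0,1)$,

$$\hat\ell(X,U):=\ell(X,U)+\varepsilon d(X,U)\ge\eta\big(\|X\|_Q^2+\|U\|^2\big). \tag{9}$$

Let $\hat J$ be $J$ with $\hat\ell$ in place of $\ell$, and let $D$ be the sum of $d$ over the $N$ predicted steps. Telescoping the definition of $d$ gives

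$$J=\|X_k\|_S^2+D,\qquad \hat J=\|X_k\|_S^2+(1+\varepsilon)D. \tag{10}$$

So $J$ and $\hat J$ have the same minimizers. Let $V_k\ge0$ be the minimum of $\hat J$ at time $k$.

The value of $\hat J$ at the shifted sequence is $V_k-\hat\ell(X_k,U_k)+(1+\varepsilon)d(Z,KZ)$. By (6) and (9),

$$V_k-V_{k+1}\ge\eta\big(\|X_k\|_Q^2+\|U_k\|^2\big). \tag{11}$$

Add $n$ consecutive instances of (11) and apply Lemma 3. With $\Gamma=\gamma/\eta>1$, we obtain

$$\|X_k\|_S^2\le\Gamma\,(V_k-V_{k+n}). \tag{12}$$

The sequence $V_k$ is nonincreasing and nonnegative, so the right side tends to zero. Thus $X_k\in\mathcal O$ for all large $k$. From a state in $\mathcal O$, applying the feedback $K$ for $N$ steps is feasible by (8), and it has $D\le0$ by (6). Then (10) gives $V_k\le\|X_k\|_S^2$, and (12) becomes

$$V_{k+n}\le(1-1/\Gamma)\,V_k\qquad\text{for all large }k .$$

Hence $V_k$ decays geometrically. So do $U_k$ and $\|X_k\|_S$, by (11) and (12). Finally, $\|x^i-x^j\|$ is at most a constant times $\|X\|_S$, by Lemma 1 and $\operatorname{Ker}S=\mathcal C$.

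*Proof of Part 3.* For each agent,

$$x_k^i=A^kx_0^i+\sum_{j=0}^{k-1}A^{k-1-j}Bu_j^i .$$

The powers of $A$ converge, and so they are bounded. By Part 2, $\sum_j\|u_j^i\|<\infty$. Dominated convergence shows that $x_k^i$ has a finite limit. By Part 2 again, this limit is the same for every $i$. ∎

**Remark 1.** If $R>0$, one may take $\varepsilon=0$. The modified cost is needed only when $\rho=1=c\lambda_{\max}(\mathcal L)$. This boundary case is allowed in [1] and occurs in its second simulation.

**Remark 2.** For $X_0\in\mathcal O$, the proof gives $\|X_k\|_S^2\le\Gamma V_0\le\Gamma\|X_0\|_S^2$. The subspace $\mathcal C$ is therefore also Lyapunov stable.

## V. DISCUSSIONS ON DESIGN CONDITIONS

### A. Recovering the Theorems of [1]

For $\rho=1$, our Problem 1 is the centralized problem [1, Problems 1 and 3], which is the one analyzed in the proofs there. Theorem 2 then yields [1, Theorems 4, 5 and 7, and Corollary 1]. Three points of interpretation should be recorded.

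*The Lyapunov equation:* Equation (9) of [1] has a sign misprint. Its solution formula [1, eq. (10)] and the subsequent proofs use $S_2-A^{\rm T}S_2A=C_2^{\rm T}C_2=Q_2$. This is our (3) with $\delta=0$.

*The matrix $W$:* The theorems of [1] call $W$ symmetric and invertible, and Section VI there specifies $W>0$. Positivity is in fact forced. The cost factors $S_1=W\mathcal L$ and $R_1=W(I-c\mathcal L)/(c\alpha)$ must be positive semidefinite, and

$$W=c\,(S_1+\alpha R_1). \tag{13}$$

*Semi-stability:* In [1], the spectral radius of $A$ is at most one, and $1$ is a simple eigenvalue when equality holds. The pair $(C_2,A)$ is also semi-observable, which means that $\bigcap_{i<n}\operatorname{Ker}C_2(A-I)^i=\operatorname{Ker}(A-I)$. Suppose that $Av=\lambda v$ with $v\ne0$ and $|\lambda|=1$. Then (3) gives $C_2v=0$, and semi-observability gives $\lambda=1$. Hence $A^k$ converges, as Definition 1 requires.

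### B. Conditions That Can Be Removed

Theorem 2 uses neither semi-observability nor the condition $\operatorname{rank}C_2=n-1$. Its Part 3 allows a repeated eigenvalue $1$, provided that $A^k$ converges. Parts 1 and 2 also cover controllable undamped oscillators with any $0<c\le1/\lambda_{\max}(\mathcal L)$: for orthogonal $A$, take $S_2=I$, $Q_2=0$ and $\delta=0$.

### C. The Input Weight

By (13), $(S_1+\alpha R_1)^{-1}S_1=c\mathcal L$, whereas [1, eq. (12)] has $c\mathcal L/(1+\alpha)$. As a result, $K$ need not be optimal for $\rho=1$, as Section VI-A shows. The dynamic programming step in the proof of [1, Theorem 5] relies on that optimality. Our proof needs only the inequality (6), so the consensus theorem holds with the original weight as well as the corrected one.

## VI. EXAMPLES

In all the examples there are two agents, $\mathcal L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $W=I$, $c=1/2$ and $\rho=1$. We write $e=x^1-x^2$.

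### A. Example: The Original Weight Is Not Inverse Optimal

Take $A=B=S_2=\alpha=1$ and $Q_2=\delta=0$. These data satisfy the hypotheses of [1, Theorem 3], and

$$\ell=\tfrac12e^2+(u^1+u^2)^2,\qquad K=-\tfrac14\mathcal L .$$

The feedback $K$ halves $e$ at each step and has total cost $\frac23e_0^2$. The feedback $2K$ removes $e$ in one step and has total cost $\frac12e_0^2$.

### B. Example: One Step Is Not Enough in Lemma 3

Take $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, $B=\operatorname{col}(0,1)$, $C_2=[1\ \ 0]$, $S_2=I$ and $\delta=0$. The hypotheses of [1, Theorem 3] hold again. Here $H=0$, so $Q=\mathcal L\otimes\operatorname{diag}(1,0)$, and $\operatorname{Ker}Q$ is strictly larger than $\mathcal C$. Thus the equality $\operatorname{Ker}Q=\mathcal C$ used in [1] can fail, while (7) remains true.

### C. Example: Separate Local Minimization Can Fail

In [1] the cost and the terminal constraint are also divided among the agents, and the resulting local problems are described as equivalent to the centralized one. Theorem 2 applies to any distributed algorithm that solves Problem 1 exactly. In general, it does not extend to agents that each minimize only their own share.

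Take $A=5$, $B=S_2=\delta=1$, $\alpha=1/49$, $Q_2=1/2$, $\mathcal U_i=[-5,5]$, $\beta=2$ and $N=1$. Assumptions 1–3 hold. Each component of $KX$ has modulus $2.45|e|$, which is at most $4.9$ on $\mathcal O$, so $K\mathcal O\subseteq\mathcal U$.

Let $X=\operatorname{col}(1,-1)\in\mathcal O$, and let agent 2 announce the input $4$ and the next state $-1$. Up to a constant in the cost, the local problem [1, Problem 4] of agent 1 is

$$\min_{|u|\le5}\ 2u^2+15u\quad\text{subject to}\quad(5+u)(6+u)\le2 .$$

The feasible set is $[-5,-4]$, and the minimizer is $u=-4$, which gives the next state $1$. By symmetry, the best reply of agent 2 is the announced input $4$. Both agents therefore solve their local problems while staying at $1$ and $-1$ forever.

## VII. CONCLUSIONS

For the centralized strategy of [1], under Assumptions 1–3 and initial feasibility, consensus follows from the quadratic identity (5), the controllability estimate (7), and the shifted input sequence. The same inequalities make the inputs summable, which gives convergent consensus for semi-stable agents. The proof requires neither semi-observability nor optimality of the linear protocol.
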